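# Full BFGS Updates in a Regularized Quasi-Newton Method: Unbounded Growth, Nonstationary Limits and Sharp Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study R2N, a quasi-Newton method with adaptive quadratic regularization, when its model Hessians come from the full BFGS update. Subproblems are solved exactly, updates occur at accepted steps, and the regularization parameter is bounded away from zero. We assume nothing about the growth of the matrices. The outcome depends on whether nonpositive curvature is handled by skipping or by Powell's damping, and on whether long steps are reset to the Cauchy step.

Without the reset, the matrices can grow linearly on a strongly convex function with Lipschitz gradient. The iterates can also converge to a nonstationary point of a $C^\infty$ function with bounded level sets. With skipping, this can happen if and only if there are at least three variables. With damping, two variables suffice.

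With the reset, skipping can fail in the same way on a polynomial in two variables, for a suitable multiple of the identity as initial matrix. Damping is then globally convergent on every function that is bounded below and has a Lipschitz gradient. Its worst-case complexity is $\exp(\Theta(\epsilon^{-2}))$.

## 1 Introduction

We are interested in the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is smooth and possibly nonconvex. The method R2N of Rahbarnia, Monnet and Orban [20] computes a step from a quadratic model with Hessian $B_k+\sigma_kI$. Its convergence theory lets $\|B_k\|$ grow at a controlled rate, roughly linearly in $k$. The authors note that boundedness is an open question for full quasi-Newton approximations. Behind that question lies a more basic one: does the method converge when $B_k$ is actually generated by BFGS?

We consider the two textbook treatments of nonpositive curvature, skipping and Powell's damping. We also consider R2N with and without its reset of long steps to the Cauchy step, because the reset is part of the algorithm analyzed in [20] but is effectively switched off in its implementation. The table shows whether the whole sequence of iterates can converge to a point where $\nabla f\ne0$.

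| | With the reset | Without the reset |
|---|---|---|
| Skipping | Yes for $n\ge2$, on a polynomial (Theorem 2) | Yes for $n\ge3$, with $f\in C^\infty$ (Theorem 3). No for $n\le2$ (Theorem 4) |
| Damping | No, for any $n$ (Theorem 6) | Yes for $n\ge2$, with $f\in C^\infty$ (Theorem 5) |

The entries "No" assume that $f$ is bounded below and $\nabla f$ is Lipschitz continuous. The examples exist for all values of the algorithmic constants. They use specially chosen data, start from $\sigma_0=\sigma_{\min}$, and have only very successful iterations. We also show that

- without the reset, BFGS matrices can grow linearly on a strongly convex function whose condition number is arbitrarily close to one (Theorem 1);
- damping converges without the reset if updates with strongly negative curvature are skipped (Proposition 1);
- with the reset, damping needs $\exp(O(\epsilon^{-2}))$ iterations to reach $\|\nabla f(x_k)\|\le\epsilon$, and this order is attained in two variables (Theorems 6 and 7).

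### Related Research

Powell [14] proved that BFGS matrices grow at most linearly on convex functions with Lipschitz gradient. Ge and Powell [8] showed that they converge near a nondegenerate minimizer when the Hessian is Lipschitz continuous. Bounds for safeguarded limited-memory matrices appear in [5].

Powell [16] showed that linear growth suffices for the convergence of trust-region methods. Diouane, Habiboullah and Orban [6, 7] obtained the corresponding bound $\exp(O(\epsilon^{-2}))$. They showed that it is sharp using prescribed matrices, whereas the matrices in Theorem 7 come from a standard update. Kanzow and Steck [9] analyze a regularized method with bounded matrices.

For line search methods, Dai [3, 4] and Mascarenhas [11, 13] gave nonconvex examples on which BFGS approaches a cycle. Their steps do not tend to zero, which a positive lower bound on $\sigma_k$ rules out. With exact line searches, convergent iterates have a stationary limit [19], and Powell [18] proved a convergence theorem in two variables. Li and Fukushima [10] obtain convergence from a cautious update. Mascarenhas [12] showed that Newton's method with a line search can converge to a nonstationary point. We know of no earlier example of that behavior for BFGS on a smooth function.

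Damping is due to Powell [15], who also observed that it can produce ill-conditioned matrices [17]. Our potential functions descend from the trace and determinant arguments of [1, 14]. As in [2, 13], most of our examples prescribe the data first and interpolate afterwards.

### Organization of the Paper

Section 2 states the algorithm and two tools. Section 3 treats convex functions, Section 4 treats skipping, and Section 5 treats damping without the reset. Sections 6 and 7 give the upper and lower complexity bounds.

### Notation

Norms are Euclidean or spectral, $g_k:=\nabla f(x_k)$, and $e_1,e_2$ are coordinate vectors. When the index $k$ is dropped, a subscript $+$ stands for $k+1$. We write $a\asymp b$ if $a/b$ lies between two positive constants. We call $f$ *well behaved* if it is $C^\infty$, its level sets are bounded, and each of its derivatives of order at least two is bounded.

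## 2 Background and Algorithm Statement

With $B_k\succ0$ and exact solves, R2N reads as follows. The value $\theta_2=\infty$ switches the reset off. The algorithm stops if $g_k=0$.

**Algorithm 1.** Choose $\sigma_{\min}>0$, $1<\theta_2\le\infty$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_3\le1<\gamma_1\le\gamma_2$. Choose $x_0$, $\sigma_0\ge\sigma_{\min}$ and $B_0\succ0$. For $k=0,1,\dots$:

1. Set $s_k=-(B_k+\sigma_kI)^{-1}g_k$ and $s_{k,\rm cp}=-\alpha_kg_k$, where $\alpha_k=\|g_k\|^2/g_k^T(B_k+\sigma_kI)g_k$.
2. If $\|s_k\|>\theta_2\|s_{k,\rm cp}\|$, reset $s_k=s_{k,\rm cp}$.
3. Set $\xi_k=-g_k^Ts_k-\frac12s_k^TB_ks_k$ and $\rho_k=(f(x_k)-f(x_k+s_k))/\xi_k$.
4. If $\rho_k\ge\eta_1$ (a *successful* iteration), set $x_{k+1}=x_k+s_k$ and update $B_k$. Otherwise keep $x_k$ and $B_k$.
5. Choose $\sigma_{k+1}/\sigma_k$ in $[\gamma_3,1]$ if $\rho_k\ge\eta_2$ (a *very successful* iteration), in $[1,\gamma_1]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\gamma_1,\gamma_2]$ otherwise. Then replace $\sigma_{k+1}$ with $\max(\sigma_{k+1},\sigma_{\min})$.

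Define
$$y_k:=g_{k+1}-g_k,\qquad u_k:=B_ks_k,\qquad p_k:=s_k^Tu_k,\qquad q_k:=s_k^Ty_k.$$
The BFGS update with a vector $r$ such that $\pi:=s^Tr>0$ is
$$B_+=\hat B+\frac{rr^T}{\pi},\qquad \hat B:=B-\frac{uu^T}{p}. \tag{1}$$
We study two rules.

- **Skipping.** Use $r=y$ if $q>0$, and set $B_+=B$ otherwise.
- **Damping,** with parameter $0<\mu<1$. Use $r=\omega y+(1-\omega)u$, where $\omega=1$ if $q\ge\mu p$, and $\omega=(1-\mu)p/(p-q)$ otherwise. Then $\pi=\max(q,\mu p)$.

Recall that $\hat B\succeq0$ has kernel $\operatorname{span}(s)$, and that
$$B_+\succ0,\qquad B_+s=r,\qquad \det B_+=(\pi/p)\det B. \tag{2}$$
Let $T:=\operatorname{tr}\hat B$. If $n=2$, then $\hat B=Tvv^T$ for a unit vector $v\perp s$. The Cayley-Hamilton theorem and (2) then give
$$T=\det B\,\|s\|^2/p,\qquad \det B_+=T\pi/\|s\|^2. \tag{3}$$

**Lemma 1.** *Every step satisfies*
$$-g^Ts=p+\sigma\|s\|^2,\qquad \xi\ge\max(-\tfrac12g^Ts,\ \sigma\|s\|^2),\qquad \|u\|\ge\|g\|-\sigma\|s\|.$$
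*If $\nabla f$ is $L$-Lipschitz, then $\rho_k\ge1-L/(2\sigma_k)$ and*
$$\sigma_k\le\sigma_{\max}:=\max\Big(\sigma_0,\ \frac{\gamma_2L}{2(1-\eta_2)}\Big).$$
*In that case, an infinite run has infinitely many successful iterations. Their steps are square summable if $\{f(x_k)\}$ is bounded below.*

*Proof.* Both kinds of step minimize the regularized model along their own direction, which gives the first two relations. For the third, use $u=-g-\sigma s$ for an exact step and $\|u\|\ge p/\|s\|$ for a Cauchy step. The actual decrease is at least $\xi-\frac L2\|s\|^2$, which bounds $\rho_k$. The rest follows from steps 4 and 5. ∎

In all our examples, $\sigma_0=\sigma_{\min}$ and every iteration is very successful, so $\sigma_k$ is constant. Multiplying $f$, $B_0$ and $\sigma_{\min}$ by the same number does not change the iterates. **We therefore take $\sigma_k=1$ in all constructions.**

**Lemma 2.** *Let $\{x_k\}$ converge, and let $s_k=x_{k+1}-x_k$ satisfy $e^Ts_k>0$ for a fixed unit vector $e$. Put $d_0:=e^Ts_0$ and $d_k:=\min(e^Ts_{k-1},e^Ts_k)$. Let $F\in C^\infty$ and vectors $g_k$ satisfy $\|g_k-\nabla F(x_k)\|\le\kappa d_k$.*

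*Then there is $f$ such that $f(x_k)=F(x_k)$, $\nabla f(x_k)=g_k$, and $f-F$ has compact support and an $O(\kappa)$-Lipschitz gradient. If $\|g_k-\nabla F(x_k)\|=o(d_k^m)$ for every $m$, then $f\in C^\infty$.*

*Proof.* Let $\phi$ be smooth, equal to $1$ near $0$ and to $0$ on $[\frac13,\infty)$. Add to $F$ the series
$$\sum_k(g_k-\nabla F(x_k))^T(x-x_k)\,\phi(\|x-x_k\|/d_k).$$
Its terms have disjoint supports. The $m$-th derivative of the $k$-th term is $O(\|g_k-\nabla F(x_k)\|\,d_k^{1-m})$. Hence the series converges in $C^1$, and its partial sums have Hessians of norm $O(\kappa)$. Under the last assumption, it converges in every $C^m$. ∎

Fix a smooth function $\psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and increases strictly in between. A *ridge* is a function that vanishes at a point $\hat x$ and has gradient $a\,\psi(e^T(x-\hat x)/\ell)\,e$, with $\|e\|=1$. Its $m$-th derivative is $O(|a|\ell^{1-m})$.

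In Theorems 3 and 5, $F$ is a linear function plus a series of ridges. To make the resulting $f$ well behaved, we add a smooth function that vanishes on a ball containing the iterates and equals $\|x\|^2$ far away.

## 3 Linear Growth on a Strongly Convex Function

If $f$ is convex with $L$-Lipschitz gradient, the update with $r=y$ satisfies $\operatorname{tr}B_+\le\operatorname{tr}B+L$ [14]. The next result shows that linear growth does occur.

**Theorem 1.** *Let $\theta_2=\infty$, $\sigma_0=\sigma_{\min}$, $B_0=\sigma_0I$ and $0<\delta<1$. There are $x_0\in\mathbb R^2$ and a $(1-\delta)\sigma_0$-strongly convex $f$ with $(1+\delta)\sigma_0$-Lipschitz gradient such that no update is skipped or damped, the iterates converge to the minimizer, and $\|B_k\|\asymp k+1$.*

*Proof.* Let $c>0$ be small and $c_k:=(-1)^kc$. Prescribe $g_k=2^{-k}(-2,c_k)$, so that $y_k=2^{-k}(1,-\frac32c_k)$. Write
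$$B_k=\begin{pmatrix}a&b\\ b&\beta\end{pmatrix},\qquad s_k=2^{-k}(w,z),\qquad \tilde b:=b-\tfrac14c_k.$$
We show by induction that $\beta\ge1$, $|a-1|\le c/\beta$ and $|\tilde b|\le\frac32c$. These bounds hold for $B_0=I$.

The step solves $(a+1)w+bz=2$ and $bw+(\beta+1)z=-c_k$. Hence
$$w=1+O(c/\beta),\qquad z=-\frac{\tilde b+\frac54c_k}{\beta+1}+O(c^2/\beta).$$
It follows that $|c_k+z|\le\frac98c+O(c^2)$. Both $4^kp$ and $4^kq$ equal $1+O(c)$, so the update uses $r=y$, and
$$\beta_+-\beta=\frac{9c^2/4}{4^kq}-\frac{(c_k+z)^2}{4^kp}\in[\tfrac12c^2,\,3c^2].$$
The secant equation reads $a_+w+b_+z=1$ and $b_+w+\beta_+z=-\frac32c_k$. Comparing it with the equations for the step gives
$$\tilde b_+=\tilde b+z+O(c^2/\beta),\qquad a_+=\tfrac12(a+1)+O(c^2/\beta).$$
Thus $|\tilde b_+|\le\frac32c-\frac{c}{4(\beta+1)}+O(c^2/\beta)\le\frac32c$ and $|a_+-1|\le c/\beta_+$. This closes the induction and proves linear growth.

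Put $x_k:=-\sum_{j\ge k}s_j$ and $F(x):=\frac12\|x\|^2$. Then $g_k-\nabla F(x_k)=O(c2^{-k})$, and Lemma 2 provides $f$ with $\kappa=O(c)$. The actual and predicted decreases both equal $4^{-k}(\frac32+O(c))$, so every iteration is very successful. ∎

## 4 Skipped Updates

In both examples of this section, $q_k>0$ for all $k$. The matrices are therefore those of the unmodified BFGS formula.

### 4.1 Failure in the Presence of the Reset

With $g=\nabla f(x)$ and $H=\nabla^2f(x)$, define
$$Q(x):=g^THg,\qquad N(x):=\|Hg\|^2,\qquad P(x):=\nabla^3f(x)[g,g,g].$$

**Theorem 2.** *Let $\theta_2<\infty$ and $\sigma_0=\sigma_{\min}$. Let $f\in C^4(\mathbb R^2)$ and $\bar x$ satisfy*
$$Q(\bar x)=0,\qquad 2N(\bar x)<-P(\bar x)<4N(\bar x). \tag{4}$$
*For every $x_0$ close enough to $\bar x$ with $Q(x_0)<0$, there is $\lambda>0$ such that Algorithm 1 with skipping and $B_0=\lambda I$ converges to a nonstationary point. Every iteration is very successful, and $\|B_k\|$ grows at least geometrically.*

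The coercive polynomial
$$f(w,z)=-w+wz+\tfrac12w^3+(w^2+z^2)^2$$
satisfies (4) at the origin, where $N=1$ and $P=-3$. In general, $\nabla Q^Tg=P+2N\ne0$ at $\bar x$. Hence the starting points form a nonempty open set, and a point satisfying (4) persists under small $C^4$ perturbations of $f$. Adding decoupled variables gives examples for $n>2$.

*Proof.* Put $A(x):=2Q(x)/P(\bar x)$ and $\kappa:=2+4N(\bar x)/P(\bar x)\in(0,1)$. For a step $s=-\alpha g$ from $x$, Taylor's theorem gives, as $x\to\bar x$ and $\alpha\to0$,
$$A(x+s)=A(x)-\kappa\alpha+o(\alpha),\qquad q=\tfrac12|P(\bar x)|\,\alpha^2\big(\alpha-A(x)+o(\alpha)\big).$$
Fix $0<\delta<1$ with $\kappa(1+\delta)<1$. Call $\alpha$ *admissible* at $x$ if $A(x)>0$ and $|\alpha/A(x)-1|\le\delta$. In a small ball around $\bar x$, on which $g\neq0$, admissible steps have the following properties:

- $A(x+s)/A(x)$ lies in a fixed compact subinterval of $(0,1)$;
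- $q=O(\alpha^3)$ and $\|y\|\asymp\alpha$;
- $q<0$ if $\alpha/A(x)=1-\delta$, and $q\asymp\alpha^3$ if $\alpha/A(x)=1+\delta$.

By the first property, admissible steps from $x_0$ have total length $O(A(x_0))$. They therefore stay in the ball and converge to a nonstationary point.

Let $B_0=(1/\alpha_0-1)I$, and consider the iteration that always takes the Cauchy step. We construct nested compact intervals $I_k$ of values of $\alpha_0$ with two properties. On $I_k$, the lengths $\alpha_0,\dots,\alpha_k$ are admissible and $q_0,\dots,q_{k-1}$ are positive. At the endpoints of $I_k$, the ratio $\alpha_k/A(x_k)$ takes the two values $1\pm\delta$. Let $I_0$ be the admissible interval at $x_0$.

Suppose that $I_k$ is given. On $I_k$, (3) yields
$$T_{j+1}=T_j\,\frac{q_j/\|s_j\|^2}{1/\alpha_{j+1}-1}\le T_j\qquad(j<k),$$
so $T_k\le1/\alpha_0$. The continuous function $q_k$ is negative at one endpoint of $I_k$ and positive at the other, which we call $b$. Let $a$ be its zero closest to $b$. Between $a$ and $b$ the update takes place. Since $\hat B_kg_k=0$,
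$$\frac1{\alpha_{k+1}}=1+\frac{1}{\|g_{k+1}\|^2}\left(y_k^T\hat B_ky_k+\frac{(\|y_k\|^2-q_k/\alpha_k)^2}{q_k}\right).$$
As $\alpha_0\to a$, we get $\alpha_{k+1}\to0$, while $A(x_{k+1})$ stays away from zero. At $b$, both terms in parentheses are $O(\alpha_k)$, so $\alpha_{k+1}\ge\frac12>(1+\delta)A(x_{k+1})$. Continuity now provides $I_{k+1}$.

Take $\alpha_0\in\bigcap_k I_k$. It remains to check that Algorithm 1 takes these steps. At $k=0$, the exact and Cauchy steps coincide. For $k\ge1$, the Cauchy-Schwarz inequality gives
$$g_k^T(B_k+I)^{-1}g_k\ge\frac{(g_k^Ts_{k-1})^2}{q_{k-1}+\|s_{k-1}\|^2}\ge\tfrac12\|g_k\|^2.$$
The exact step thus has norm at least $\frac12\|g_k\|>\theta_2\alpha_k\|g_k\|$, and it is reset. Finally, $\xi_k=\frac12\alpha_k(1+\alpha_k)\|g_k\|^2$, so $\rho_k=2+O(\alpha_k)$, and $\|B_k\|\ge1/\alpha_k-1$. ∎

### 4.2 Failure in the Absence of the Reset

A pair with tiny positive $q_k$ creates a huge eigenvalue, which confines the following steps to a plane. The next example repeats this before the method can exhaust the slope in that plane.

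**Theorem 3.** *Let $\theta_2=\infty$, $\sigma_0=\sigma_{\min}$ and $n\ge3$. For every $B_0\succ0$ and every real sequence $\{K_k\}$, there are a well-behaved $f$ and $x_0$ for which Algorithm 1 with skipping converges to a nonstationary point. Every iteration is very successful, $\sum\|s_k\|<\infty$, and $\|B_k\|\ge K_k$ for all $k\ge2$.*

*Proof.* By working in a three-dimensional invariant subspace of $B_0$, we may take $n=3$. We choose the gradients in stages $j=1,2,\dots$. Let $\kappa>0$ be small, $M_j:=\kappa4^{-j^2}$ and $\ell_j:=2^{-j}$.

Stage $j$ starts at an index $k=k_j$ where, with $\hat s:=s_k/\|s_k\|$,
$$\tfrac12M_j<-g_k^T\hat s<2M_j,\qquad G_j:=\|g_k-(g_k^T\hat s)\hat s\|>0. \tag{5}$$
If $B_0$ is not a multiple of $I$, take $k_1=0$ and let $g_0$ be a suitably scaled vector that is not an eigenvector. If $B_0=\lambda I$, take $\|g_0\|=M_1$ and $y_0=\delta(\hat s+v)$, with a unit $v\perp s_0$ and a small $\delta>0$. Then $B_1g_1=-\delta((\lambda+1)\hat s+v)+O(\delta^2)$ is not parallel to $g_1$, and $s_1\to-g_0$ as $\delta\to0$. So (5) holds with $k_1=1$.

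*Creating the large eigenvalue.* Take the unit vector along $g_k-(g_k^T\hat s)\hat s$, and rotate it about $\hat s$ by a small nonzero angle. Call the result $v$, and let $\Pi:=I-vv^T$. Then $\Pi g_k=-me$, where $\frac12M_j<m<2M_j$ and $e\ne\hat s$ is a unit vector as close to $\hat s$ as we wish. Set
$$y_k:=\delta v+q\,s_k/\|s_k\|^2,$$
with $\delta>0$ small and fixed, and let $q=q_k\downarrow0$. By (1),
$$B_{k+1}=(\delta^2/q)\,vv^T+C_{k+1},$$
where $C_{k+1}$ has a limit. The restriction $S_{k+1}$ of that limit to the plane $v^\perp$, as a quadratic form, is that of $\hat B_k$. It has rank one and kernel $\operatorname{span}(s_k)$.

*The limiting run in the plane.* Put $a:=m-M_{j+1}>0$ and $t_{k+1}:=0$. For $i>k$, define
$$\bar s_i:=\big(m-a\psi(t_i/\ell_j)\big)(S_i+I)^{-1}e,\qquad t_{i+1}:=t_i+e^T\bar s_i,\qquad g_i:=g_{k+1}+a\psi(t_i/\ell_j)\,e.$$
While $t_i<\ell_j$, let $S_{i+1}$ be the BFGS update of $S_i$ with the pair $(\bar s_i,y_i)$.

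These updates are well defined. Indeed, $\bar s_{k+1}\notin\ker S_{k+1}$ because $e\notin\ker S_{k+1}$, and each $y_i$ is a positive multiple of $e$. Since $S_i$ has rank one, $S_{i+1}=h_iee^T$ with $0<h_i=O(a/\ell_j)\le1$. The later steps are thus along $e$, with lengths between $\frac12M_{j+1}$ and $m$. Let $k_{j+1}$ be the first index with $t_i\ge\ell_j$. It does not depend on $q$.

*The actual run.* We claim that, for $k<i\le k_{j+1}$, the matrix $C_i:=B_i-(\delta^2/q)vv^T$ has a limit whose restriction to $v^\perp$ is $S_i$. If this holds at $i$, block inversion gives $s_i\to\bar s_i$. Then $u_i=-g_i-s_i$ has a limit, and $\Pi u_i\to S_i\bar s_i$. For $i<k_{j+1}$, it follows that
$$p_i\to\bar s_i^TS_i\bar s_i>0,\qquad q_i\to\bar s_i^Ty_i>0,$$
and (1) gives the claim at $i+1$.

Consequently, for small $q$, all pairs of the stage have $q_i>0$, we have $\|B_i\|\ge K_i$ for $k<i\le k_{j+1}$, and (5) holds at $k_{j+1}$.

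*Choice of the small parameters.* Let $F_j$ be the ridge with gradient $a\psi(e^T(x-x_{k+1})/\ell_j)e$. Define $d_i$ as in Lemma 2, using the direction of $s_0$. In each stage, we choose the rotation angle, then $\delta$, then $q$, so small that:

1. $G_{j+1}>\frac12G_1$, and all steps and vectors $e$ so far make an angle less than $\pi/8$ with $s_0$;
2. $\|y_{k_j}\|\le\kappa2^{-j-1}d_i^{\,i+1}$ for all $i\le k_j$;
3. $\|\nabla F_j(x_i)-a\psi(t_i/\ell_j)e\|\le\frac12\kappa d_i^{\,i+1}$ for $k_j<i\le k_{j+1}$;
4. $e^T(x_i-x_{k_j+1})>\ell_j$ for $i=k_{j+1}+1$.

This is possible because the numbers $d_i$ in item 2 are known when the stage starts, and those in item 3 have positive limits as $q\downarrow0$. If $k_1=1$, we also take $\|y_0\|\le\frac12\kappa d_0$.

*Interpolation.* Stage $j$ has length $O(2^{-j})$, so the iterates converge. The function
$$F(x):=\Big(g_{k_1}+\sum_jy_{k_j}\Big)^Tx+\sum_jF_j(x)$$
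is $C^\infty$, has bounded derivatives, and satisfies $\|\nabla^2F\|=O(\kappa)$. By items 1 and 4, $\nabla F_j(x_i)$ equals $0$ for $i\le k_j+1$ and $ae$ for $i>k_{j+1}$. Items 2 and 3 then give $\|g_i-\nabla F(x_i)\|\le\kappa d_i^{\,i+1}$.

Lemma 2 provides $f\in C^\infty$ with an $O(\kappa)$-Lipschitz gradient. By Lemma 1, every iteration is very successful if $\kappa$ is small. The limiting gradient has norm at least $\frac12G_1$. ∎

### 4.3 Two Variables

**Theorem 4.** *Let $\theta_2=\infty$, $n\le2$, and let $\nabla f$ be $L$-Lipschitz. If the iterates of Algorithm 1 with skipping converge, their limit is stationary.*

*Proof.* Suppose that $g_k\to g_\star\ne0$, and discard the unsuccessful iterations. By Lemma 1, $\sum\|s_k\|^2<\infty$ and $u_k\to-g_\star$. Hence $\|B_k\|\to\infty$, and there are infinitely many updates. For $n=1$ this is impossible, since an update gives $B_+\le L$.

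Let $n=2$, let $k<k'$ be consecutive update indices, and put $B:=B_{k+1}=B_{k'}$. All estimates below are for large $k$.

*The traces $T_k$ are bounded at update indices.* Put $X:=\|y_k\|^2/q_k$. Then $\operatorname{tr}B=T_k+X$, and (3) gives $\det B\le T_kL^2/X$. From $T_{k'}\le\operatorname{tr}B$, (3) and $p_{k'}\ge\|u_{k'}\|^2/\operatorname{tr}B$, we obtain
$$T_{k'}\le(T_k+X)\min\left(1,\ \frac{T_kL^2\|s_{k'}\|^2}{X\|u_{k'}\|^2}\right)\le T_k\left(1+\frac{L^2\|s_{k'}\|^2}{\|u_{k'}\|^2}\right).$$
The product of these factors converges.

*The slopes along the steps increase.* Let $S\le\beta$ be the eigenvalues of $B$, with unit eigenvectors $e$ and $v$. Then $S\le L$, $\beta\to\infty$, and $X\ge\beta-T_k\ge\beta/2$. For $k<j\le k'$, put
$$m_j:=e^Tg_j,\qquad G_j:=v^Tg_j,\qquad \kappa_j:=\frac{S+\sigma_j}{\beta+\sigma_j}\asymp\frac1\beta.$$
Then $s_j=-(m_je+\kappa_jG_jv)/(S+\sigma_j)$. Hence $m_j\to0$ and $|G_j|\to\|g_\star\|$.

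Let $\lambda_j:=-g_j^Ts_j/\|s_j\|>0$. The secant equation gives $|v^Ts_k|\le L\|s_k\|/\beta$. Also, $q_k=\|y_k\|^2/X\le2L^2\|s_k\|^2/\beta$. Since $\lambda_k\|s_k\|=q_k-g_{k+1}^Ts_k$, we get $\lambda_k\le|m_{k+1}|+O(1/\beta)$. Therefore,
$$\lambda_k\to0,\qquad \lambda_k^2\le m_{k+1}^2+o(1/\beta). \tag{6}$$

For $k<j<k'$, the inequality $q_j\le0$ reads
$$m_j(m_{j+1}-m_j)\ge-\kappa_jG_j(G_{j+1}-G_j)\ge-O(\|s_j\|/\beta).$$
If $|m_j|\ge\beta^{-3/4}$, then $\|s_j\|\asymp|e^Ts_j|\asymp|m_j|$. In that case $m_{j+1}$ has the sign of $m_j$, and
$$m_{j+1}^2\ge m_j^2-O(|e^Ts_j|/\beta).$$
Let $l>k$ be the first index such that $|m_l|<\beta^{-3/4}$ or $l=k'$. The numbers $e^Ts_j$, $k<j<l$, have the same sign, so their absolute values sum to at most $\|x_l-x_{k+1}\|=o(1)$. In either case,
$$m_{k+1}^2\le m_{k'}^2+o(1/\beta). \tag{7}$$

Finally, at index $k'$,
$$\lambda_{k'}^2=\frac{(m_{k'}^2+\kappa_{k'}G_{k'}^2)^2}{m_{k'}^2+\kappa_{k'}^2G_{k'}^2}\ge m_{k'}^2+\kappa_{k'}G_{k'}^2.$$
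The last term is of order $1/\beta$, so (6) and (7) give $\lambda_{k'}>\lambda_k$. This contradicts $\lambda_k\to0$. ∎

## 5 Damped Updates in the Absence of the Reset

Damping can fail in two variables, where skipping cannot. The objective below alternates between convex and concave stretches. Each concave stretch increases the large eigenvalue of $B_k$, and enough of that increase survives the next convex stretch.

**Theorem 5.** *Let $\theta_2=\infty$, $\sigma_0=\sigma_{\min}$, $0<\mu<1$ and $n\ge2$. There are a well-behaved $f$, a point $x_0$ and a diagonal $B_0\succ0$ for which Algorithm 1 with damping converges to a nonstationary point. Every iteration is very successful, and $\sum\|s_k\|<\infty$.*

*Proof.* It suffices to take $n=2$. Superscripts $(1)$ and $(2)$ denote components. We use gradients of the form $g_k=(g_k^{(1)},1)$.

*Exact recurrences.* Write
$$B=\beta\begin{pmatrix}t^2&t\\ t&1\end{pmatrix}+Se_1e_1^T,\qquad s=(w,z),\qquad m:=t-g^{(1)},\qquad c:=1+z.$$
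The system $(B+I)s=-g$ gives $\beta(tw+z)=-c$, $p=c^2/\beta+Sw^2$, and
$$\Big(1+S+\frac{\beta t^2}{\beta+1}\Big)w=m-\frac t{\beta+1},\qquad c=\frac{\beta(1-tw)}{\beta+1}. \tag{8}$$
Both $w$ and $c$ will be positive. Define
$$b:=\hat B_{22}=\beta Sw^2/p\le\beta,\qquad \tilde w:=w/c,\qquad R:=\tilde w_+/\tilde w,\qquad \zeta:=b\pi/c^2.$$
Since $r^{(2)}=-(1-\omega)c$, (1) and (2) give
$$\beta_+=b\Big(1+\frac{(1-\omega)^2}{\zeta}\Big),\qquad \beta_+S_+=\frac{b\pi}{w^2},\qquad (t_+-t)w=c\Big(\frac1\beta-\frac{1-\omega}{\beta_+}\Big).$$
Hence
$$\beta_+\ge b,\qquad S_+\le\pi/w^2,\qquad |t_+-t|\le1/(b\tilde w). \tag{9}$$
Moreover, $\beta_+S_+\tilde w_+^2=\zeta R^2$, so that
$$\frac{b_+}{b}=\frac{\zeta+(1-\omega)^2}{\zeta+R^{-2}},\qquad \zeta_+=\frac{\pi_+}{p_+}R^2\zeta. \tag{10}$$

*The data.* We use stages $i\ge i_0$, where $i_0$ is large and even. Put $\ell_i:=i^{-2}$ and $\delta_i:=2^{-i^2/10}$. Let $M_i:=2^{-i}$ for even $i$, and $M_i:=4^{-i}$ for odd $i$. Start with $k_{i_0}=0$, $g_0=(-M_{i_0},1)$ and $B_0=\operatorname{diag}(1,\beta_0)$, where $\beta_0$ is so large that $b_0\ge2^{i_0^2/4}$.

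Stage $i$ starts at index $k_i$. With $a_i:=m_{k_i}-M_{i+1}$, define
$$\Gamma_i(x):=m_{k_i}-a_i\,\psi\big((x^{(1)}-x^{(1)}_{k_i})/\ell_i\big),\qquad y_k:=\big(\Gamma_i(x_k)-\Gamma_i(x_{k+1})+(-1)^i\delta_i\big)e_1.$$
Let $k_{i+1}$ be the first index with $x_k^{(1)}\ge x_{k_i}^{(1)}+\ell_i$.

Below, $C$ denotes constants that depend only on $\mu$ and $\psi$. A quantity is *negligible* if its magnitude is at most $2^{-i^2/10+Ci}$. We prove by induction on $k$ that, in stage $i$,
$$|m_{k_i}-M_i|\le\tfrac12M_i,\quad |t_k|\le1,\quad S_k\le1,\quad |m_k-\Gamma_i(x_k)|\le2^{-i^2/20},\quad b_k\ge2^{i^2/5}. \tag{11}$$

*Consequences of (11).* We have $4^{-i-1}\le\Gamma_i\le2^{1-i}$ and $\|\nabla\Gamma_i\|\le Ci^22^{-i}$. By (8),
$$\tfrac14\Gamma_i(x_k)\le w_k\le2\Gamma_i(x_k),\qquad \tfrac12\le c_k\le2,\qquad \frac{\Gamma_i(x_{k+1})}{\Gamma_i(x_k)}=1+O(i^22^{-i}). \tag{12}$$
The stage thus has between $2^i/(4i^2)$ and $2^{Ci}$ iterations. As $a_i$ has the sign of $(-1)^i$, we have $(-1)^iq_k\ge w_k\delta_i$, and $1/(b_k|q_k|)$ is negligible.

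By (9), $t_{k+1}-t_k$ is negligible, and
$$S_{k+1}\le\max\big(q_k/w_k^2,\ \mu S_k+\mu c_k^2/(\beta_kw_k^2)\big)\le1.$$
Summing the increments shows that $|t_{k+1}|\le1$ and that $m_{k+1}-\Gamma_i(x_{k+1})$ is negligible. This gives the first four bounds in (11) at $k+1$, also when a new stage starts. Since $\beta_{k+1}\ge b_k$, the first two estimates in (12) hold at $k+1$, and $R_k\asymp1$. Only the bound on $b_{k+1}$ remains.

*Even stages.* Here $\pi\ge q>0$, so $1/\zeta$ is negligible. By (10), $b_+/b\ge1/(1+C/\zeta)$. Hence $b_l\ge\frac12b_{k_i}$ for $k_i\le l\le k_{i+1}$.

*Odd stages.* Here $q<0$, $\pi=\mu p$, and $\omega\le p/|q|=\zeta c^2/(\mu b|q|)$. Thus $\omega/\zeta$ is negligible, and (10) gives
$$\frac{b_+}b\ge\Big(1-\frac{2\omega}\zeta\Big)\frac{1+\zeta}{\zeta+R^{-2}}\ge\Big(1-\frac{2\omega}\zeta\Big)\max\Big(\frac1{1+C/\zeta},\ \frac{R^2}{1+C\zeta}\Big). \tag{13}$$
For indices $j\le l$ in the stage, (10) and (12) give
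$$\zeta_l=\mu^{l-j}(\tilde w_l/\tilde w_j)^2\zeta_j\le C\mu^{(l-j)/2}\zeta_j. \tag{14}$$
Let $k_\star$ be the first index of the stage with $\zeta\le1$, and put $k_\star=\infty$ if none has occurred yet. By (14), the sums $\sum_{j<k_\star}1/\zeta_j$ and $\sum_{j\ge k_\star}\zeta_j$, taken over the stage, are at most $C$. We use the first term of the maximum in (13) before $k_\star$, and the second from $k_\star$ on. This gives
$$b_l\ge b_{k_i}/C\quad(l\le k_\star),\qquad b_l\ge(\tilde w_l/\tilde w_{k_\star})^2\,b_{k_i}/C\quad(k_\star<l\le k_{i+1}).$$
Since $\Gamma_i$ increases, $b_l\ge b_{k_i}/C$ throughout the stage.

If $b_{k_i}\le2^{i^2}$, then $\zeta_{k_i}\le C2^{i^2}$, and (14) gives $k_\star-k_i\le Ci^2$. By (12), $\Gamma_i(x_{k_\star})\le3M_i$, and therefore
$$b_{k_{i+1}}\ge(M_{i+1}/M_i)^2\,b_{k_i}/C\ge4^ib_{k_i}/C.$$

*Closing the induction.* Let $i$ be even and $b_{k_i}\ge2^{i^2/4}$. Then $b_l\ge2^{i^2/4}/C\ge2^{(i+2)^2/5}$ for $k_i\le l\le k_{i+2}$. Moreover,
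$$b_{k_{i+2}}\ge\min\big(2^{(i+1)^2},\,4^{i+1}b_{k_i}\big)/C\ge2^{(i+2)^2/4}.$$
This proves (11).

*Interpolation.* The series $\sum w_k$ converges because $\sum\ell_i$ does. Since $|z_k|\le w_k+1/\beta_k\le2w_k$, so does $\sum\|s_k\|$. Let $F_i$ be the ridge with gradient $(m_{k_i}-\Gamma_i(x))e_1$, and set
$$F(x):=x^{(2)}+\Big(g_0^{(1)}+\sum_i(-1)^i(k_{i+1}-k_i)\delta_i\Big)x^{(1)}+\sum_iF_i(x).$$
As $|a_i|\le2^{1-i}$, the function $F$ is $C^\infty$ with bounded derivatives. In stage $i$, the error $g_k-\nabla F(x_k)$ is negligible, while $d_k\ge2^{-Ci}$.

Lemma 2 provides $f\in C^\infty$, and the Lipschitz constant of $\nabla f$ tends to zero as $i_0\to\infty$. By Lemma 1, every iteration is very successful if $i_0$ is large. The second component of the limiting gradient is $1$. ∎

One extra test removes the failure.

**Proposition 1.** *Let $f$ be bounded below with Lipschitz gradient, $\theta_2\le\infty$, and $0\le\tau<\sqrt\mu$. Use damping, but set $B_{k+1}=B_k$ whenever $q_k<-\tau p_k$. Then Algorithm 1 stops at a stationary point or $\liminf\|g_k\|=0$.*

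*Proof.* Suppose otherwise. By Lemma 1, along successful iterations, $s_k\to0$, $y_k\to0$, and $\liminf\|u_k\|>0$. Every update has
$$1-\omega\le\frac{\mu+\tau}{1+\tau}<\sqrt\mu.$$
Eventually $\|r\|^2\le\mu\|u\|^2$, and (1) gives $\operatorname{tr}B_+\le\operatorname{tr}B$. So $\{B_k\}$ is bounded and $u_k\to0$, a contradiction. ∎

## 6 Worst-Case Complexity of Damped Updates with the Reset

Let $\mathcal S(\epsilon)$ and $\mathcal U(\epsilon)$ be the sets of successful and unsuccessful iterations that precede the first index with $\|g_k\|\le\epsilon$. Define
$$\Phi(B):=\log\det(I+B/L),\qquad \Psi(B):=\log\det(I+LB^{-1}).$$

**Theorem 6.** *Let $\theta_2<\infty$, $f\ge f_{\rm low}$, and let $\nabla f$ be $L$-Lipschitz. There are $\kappa$ and $C$, depending only on $\mu$, such that Algorithm 1 with damping satisfies*
$$|\mathcal S(\epsilon)|\le N_\epsilon+\big(1+\Phi(B_0)+\Psi(B_0)\big)C^{N_\epsilon+1},\qquad N_\epsilon:=\frac{2\theta_2^2(\kappa L+\sigma_{\max})(f(x_0)-f_{\rm low})}{\eta_1\epsilon^2},$$
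*and*
$$|\mathcal U(\epsilon)|\le\log_{\gamma_1}(\sigma_{\max}/\sigma_0)+|\log_{\gamma_1}\gamma_3|\,|\mathcal S(\epsilon)|.$$

*Proof.* The last bound follows from $\sigma_k\le\sigma_{\max}$ and step 5. Call $k\in\mathcal S(\epsilon)$ *stiff* if $p_k>\kappa L\|s_k\|^2$, and *soft* otherwise.

*Soft iterations.* Every step satisfies $-g^Ts\ge\|g\|\,\|s_{\rm cp}\|\ge\|g\|\,\|s\|/\theta_2$. On a soft iteration, Lemma 1 also gives $-g^Ts\le(\kappa L+\sigma_{\max})\|s\|^2$. Hence
$$\xi\ge\frac{\epsilon^2}{2\theta_2^2(\kappa L+\sigma_{\max})},$$
and there are at most $N_\epsilon$ soft iterations.

*Stiff iterations.* Here $|q|\le p/\kappa$. For large $\kappa$, we thus have $\pi=\mu p$ and $1-\omega=\mu+O(1/\kappa)$. Let $K:=(B+LI)^{-1}$. Since $B-LI\preceq BKB\preceq B$,
$$(1-1/\kappa)p\le u^TKu\le p,\qquad y^TKy\le L\|s\|^2\le p/\kappa.$$
Concavity of $\log\det$ gives
$$\Phi_+-\Phi\le-\frac{u^TKu}p+\frac{r^TKr}{\mu p}\le-1+\mu+O(\kappa^{-1/2}).$$
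We fix $\kappa$ so that the right-hand side is at most $-\frac12(1-\mu)$.

*A combined potential.* Put $\ell:=\log(1/\mu)$. Every update satisfies
$$\Phi_+-\Phi\le\log\Big(1+\frac{\|r\|^2}{L\pi}\Big)\le\log\Big(1+\frac{\|B\|/L+L\|B^{-1}\|}{\mu}\Big)\le\ell+\Phi+\Psi.$$
Since $\Psi=\Phi-\log\det(B/L)$, (2) gives $\Psi_+-\Psi\le\Phi_+-\Phi+\ell$.

Let $V:=1+A\Phi+\Psi$ with $A:=2(1+\ell)/(1-\mu)$. Then $V_+\le V-1$ on stiff iterations, and $V_+\le CV$ on soft ones, for some $C\ge A$. The sum of $V$ and the number of past stiff iterations can therefore increase only on soft iterations, and by a factor of at most $C$. So there are at most $V_0C^{N_\epsilon}$ stiff iterations. ∎

## 7 Slow Convergence of Damped Updates with the Reset

**Theorem 7.** *Let $\theta_2<\infty$ and $\sigma_0=\sigma_{\min}$. There are $B_0\succ0$ and constants $L,\Delta,c>0$ with the following property. For every small $\epsilon>0$, there are $x_0\in\mathbb R^2$ and $f$ with $L$-Lipschitz gradient and $f(x_0)-\inf f\le\Delta$ for which Algorithm 1 with damping has $|\mathcal S(\epsilon)|\ge c\,2^{1/\epsilon^2}$.*

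*Proof.* Fix $\kappa>0$ with $\kappa^2/(1+\kappa^2)>\mu$. Put $\chi_0:=2\theta_2(1+\kappa^2)$ and $\bar\beta:=2(1+\chi_0/\mu)$, and write $\chi:=g^TBg/\|g\|^2$. Constants depend only on $\mu$ and $\theta_2$.

We first build data at unit scale, in cycles. A cycle starts with
$$g=-ae_1,\qquad B=\operatorname{diag}(S,\beta),$$
where $2\le a\le4$, $\beta\le\bar\beta$, and $S>0$ is small.

*(a) One long step.* The exact and Cauchy steps both equal $ae_1/(1+S)$. Let the next gradient be $g':=-a(e_1+\kappa e_2)$. Then $q=0$, $\pi=\mu S\|s\|^2$ and $r=\mu Ss-(1-\mu)\kappa ae_2$. After the update,
$$B_{11}=\mu S,\qquad \det B=\mu S\beta,\qquad \chi\ge\frac{(r^Tg')^2}{\pi\|g'\|^2}\ge\frac cS.$$

*(b) Many short steps.* As long as the gradient is $g'$ and $B_{11}\le1$, the exact step has norm at least
$$\frac{g'^T(B+I)^{-1}g'}{\|g'\|}\ge\frac{a^2}{(1+B_{11})\|g'\|}\ge\frac{\|g'\|}{2(1+\kappa^2)}.$$
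It is therefore reset to $-g'/(1+\chi)$ whenever $\chi\ge\chi_0$.

We choose $y=0$, so that $B_+=B-(1-\mu)uu^T/p$. This multiplies both $\chi$ and $\det B$ by $\mu$, and does not increase $B_{11}$. We continue until $\chi\in[\chi_0,\chi_0/\mu)$. That takes at least $\log(1/S)/\log(1/\mu)-O(1)$ steps, of total length $O(1)$. By (3), $T=\det B/\chi=O(S^2)$ stays constant.

*(c) Return to diagonal form.* Take one more Cauchy step, and let the next gradient be $-a'e_1$, with $a'$ close to $a$. Then
$$q=\frac{a(a-a')+\kappa^2a^2}{1+\chi}>\mu\,\frac{(1+\kappa^2)a^2}{1+\chi}>\mu p.$$
Thus $B_+=Tvv^T+yy^T/q$, with $v\perp g'$ and $y=(a-a',\kappa a)$. The off-diagonal entry is $Tv_1v_2+\kappa a(a-a')/q$. By the intermediate value theorem, it vanishes for some $a'=a+O(T)$. Then $B_+=\operatorname{diag}(S',\beta')$, where
$$S'\le CS^2,\qquad |a'-a|\le CS^2,\qquad \beta'\le\bar\beta.$$

Start with $a=3$, $\beta=1$ and a small enough $S$. The cycles then continue indefinitely, and cycle $j$ starts with $CS\le2^{-2^j}$. For large $j$, it has at least $c2^j$ iterations.

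*Interpolation.* Set $f_0:=0$ and $f_{k+1}:=f_k+g_k^Ts_k$, so that $\rho_k\ge1$. For all indices $k$ and $l$,
$$\|g_l-g_k\|\le C\|x_l-x_k\|,\qquad |f_l-f_k-g_k^T(x_l-x_k)|\le C\|x_l-x_k\|^2. \tag{15}$$
Indeed, both left-hand sides vanish if only steps of type (b) separate the two points. Otherwise, a step of length $\asymp1$ lies between them. All steps make an angle of at most $\arctan\kappa$ with $e_1$, so path lengths are comparable to distances. Since the gradients are bounded, (15) follows.

Keep the first $\lfloor\epsilon^{-2}\rfloor$ cycles. Multiply the points and gradients by $\epsilon$, and the values by $\epsilon^2$. This changes neither the matrices, nor the ratios $\rho_k$, nor (15). Now $|f_k|\le C$ and $2\epsilon\le\|g_k\|\le C$.

By Whitney's extension theorem [21, Chapter VI, Theorem 4], bounded data that satisfy (15) extend to a function $f$ for which $|f|$, $\|\nabla f\|$ and the Lipschitz constant of $\nabla f$ are bounded by a multiple of $C$ that depends only on the dimension. Algorithm 1 applied to $f$ reproduces the data, and the last cycle gives the bound. ∎

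## 8 Discussion

The growth assumption in the analysis of R2N is not automatically satisfied by the full BFGS update. Lipschitz continuity of the gradient, very successful steps and a path of finite length do not together force a stationary limit.

The reset has opposite effects on the two rules. It makes damping convergent in every dimension, and it causes skipping to fail in two variables. With damping and the reset, at most $O(\epsilon^{-2})$ accepted steps have moderate model curvature. The exponential cost comes entirely from the steps spent reducing large eigenvalues.

Our examples rely on exact arithmetic and specially chosen data. We do not claim that failure occurs from generic pairs $(x_0,B_0)$, or in the limited-memory implementation of [20]. We do not know whether Theorems 3 and 5 hold with an analytic objective, or whether the threshold $\sqrt\mu$ in Proposition 1 can be increased.
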